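# Exact state merging separates PPT operations from finite PPT assisted LOCC protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local operations and classical communication (LOCC), assisted by states with positive partial transpose (PPT), can implement every PPT operation with nonzero probability. We show that an exact deterministic implementation can be impossible if the shared state has finite dimension and the protocol has finitely many rounds. For such protocols, this answers a question raised by Streltsov in the study of PPT quantum state merging. We give a one-parameter family of fully separable states of a qubit and two qutrits, each of which is merged exactly by a PPT operation. If the parameter is transcendental, no finite PPT assisted protocol merges the state exactly, on any number of copies. For almost every parameter we also prove a lower bound on the merging error, which decays with the dimension of the PPT state and the number of rounds. Finally, we give separable measurements on two qubits which no finite PPT assisted protocol performs exactly.

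## I. Introduction

In quantum state merging, Bob transfers his share of a state $\rho^{ABC}$ to Charlie in such a way that the total state, including Alice's share, is unchanged. For pure states and free classical communication, the asymptotic singlet cost is the conditional entropy $S(\rho^{BC})-S(\rho^C)$ [1]. Streltsov [2] introduced *PPT quantum state merging* (PQSM), where the state may be mixed and Bob and Charlie may use any PPT state for free. He showed that this resource does not lower the cost for pure states, and that some fully separable states cannot be merged with it.

The separable examples of [2] cannot be merged because doing so would teleport a qubit. This argument applies equally to the PPT operations of Rains [3], a class which contains PPT assisted LOCC. Whether the two classes are equal was left open in [2].

They agree in several respects. Every PPT operation can be implemented with nonzero probability by consuming its Choi state, which is PPT [4, 5]. PPT states allow the Schmidt rank to be increased probabilistically [6], and they make every state with nonpositive partial transpose distillable [7]. Moreover, the known separations between LOCC and separable operations [8–10] use the product form of each branch of a protocol, which is lost when the parties share an entangled state.

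In this paper we show that the two classes differ, for protocols with a finite-dimensional PPT state and finitely many rounds. The difference appears in the merging of fully separable states, and also for measurements on two qubits.

Closest in spirit is the recent theorem of Folkertsma, Grinko, Muuss and Speelman [11]: almost every bipartite unitary has no exact implementation with a finite-dimensional entangled state and one round of simultaneous communication. We take from that setting the strategy of excluding generic targets by differentiating a family of exact protocols. In our setting the parties interact, and a few singlets would solve the task. The obstruction therefore has to come from the PPT condition.

## II. PPT assisted LOCC and PPT operations

In a *$(D,r)$-protocol*, Bob and Charlie share a PPT state $\mu^{\tilde B\tilde C}$ on $\mathbb C^D\otimes\mathbb C^D$ and act in turn for at most $r$ rounds. In each round one party applies a local instrument and announces the outcome. Local ancillas and the length of the messages are unrestricted. We call a protocol *finite* if it is a $(D,r)$-protocol for some positive integers $D$ and $r$.

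A *PPT operation* is a channel which remains completely positive when Charlie's input and output systems are transposed [3]. Every finite protocol is a PPT operation. Our separation also holds for the larger class of channels which only map PPT states to PPT states.

As in [2], the target of merging is $\rho^{ABC}$ with $B$ replaced by a register $R$ of Charlie, and the fidelity is $F(\rho,\sigma)=\mathrm{Tr}(\sqrt\rho\,\sigma\sqrt\rho)^{1/2}$. We write $\mathcal F_{D,r}(\rho)$ for the supremum of the merging fidelity over $(D,r)$-protocols. A protocol merges $\rho$ *exactly* if its output equals the target. This is more demanding than perfect PQSM in the sense of [2], which asks only that the supremum over all protocols be one.

## III. Fully separable states without exact PQSM

Let $B$ and $C$ be qutrits. For $s>0$, consider the orthonormal product states

$$
\begin{aligned}
|\psi_1\rangle&\propto|0\rangle\otimes(s|0\rangle-|1\rangle), &
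|\psi_2\rangle&\propto(s|0\rangle-|1\rangle)\otimes|2\rangle,\\
|\psi_3\rangle&\propto|2\rangle\otimes(|1\rangle-s|2\rangle), &
|\psi_4\rangle&\propto(|1\rangle-s|2\rangle)\otimes|0\rangle,\\
|\psi_5\rangle&\propto(|0\rangle+s|1\rangle+|2\rangle)^{\otimes2}.
\end{aligned}\tag{1}
$$

They form an unextendible product basis, and $s=1$ gives the Tiles basis [12]. Let $\Pi_s=\sum_k|\psi_k\rangle\langle\psi_k|$ and $P_s=\mathbb 1-\Pi_s$. Our example is the fully separable state

$$
\rho_s=\frac12|0\rangle\langle0|^A\otimes\frac{\mathbb 1}{9}+\frac12|1\rangle\langle1|^A\otimes\frac{\Pi_s}{5}.\tag{2}
$$

It is merged exactly by the channel

$$
\sigma^{BC}\mapsto\mathrm{Tr}[P_s\sigma]\,\frac{P_s^{RC}}4+\mathrm{Tr}[\Pi_s\sigma]\,\frac{\Pi_s^{RC}}5.\tag{3}
$$

This is a PPT operation, because $P_s$ and $\Pi_s$ are invariant under both partial and full transposition.

**Theorem 1.** *Let $s>0$ be transcendental, for example $s=\pi$. Then for all finite $D$ and $r$,*

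$$
\sup_{n\ge1}\mathcal F_{D,r}(\rho_s^{\otimes n})<1 .
$$

*In particular, no finite PPT assisted LOCC protocol implements the PPT operation (3).*

The proof is given in Appendix D, and we describe its idea here. Exact merging would let Bob and Charlie measure $\{P_s,\Pi_s\}$. If this were possible for a transcendental $s$, there would be a differentiable family of exact protocols over an interval of parameters. Its derivative has three parts, coming from the shared state, Bob's instruments, and Charlie's instruments.

The first part vanishes, by a differential form of the no-programming argument of Nielsen and Chuang [13]. The PPT condition forces the other two parts to act on $P_s$ like local filters. Hence quantities which are invariant under local filters stay constant along the family. We exhibit such a quantity which depends on $s$.

## IV. Lower bound on the merging error

The argument tolerates small errors. It thus bounds the resources needed for approximate merging.

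**Theorem 2.** *There is an absolute constant $c$ with the following property. For Lebesgue almost every $s>0$ there is $\gamma_s>0$ such that, for all positive integers $D$, $r$ and $n$,*

$$
1-\mathcal F_{D,r}(\rho_s^{\otimes n})\ \ge\ \gamma_s\exp\!\left[-(3D)^{cr}\right].\tag{4}
$$

The proof is also given in Appendix D. For these $s$, reaching an error $\varepsilon<\gamma_s$ in $r$ rounds requires a PPT state of local dimension

$$
D\ge\tfrac13\left[\ln(\gamma_s/\varepsilon)\right]^{1/(cr)}.
$$

In comparison, two singlets suffice to merge one copy exactly by teleportation.

## V. Separable measurements on two qubits

The operator $P_s$ is bound entangled [12]. One may therefore ask whether finite protocols can at least implement all separable operations. This fails already for two qubits.

Let $|\alpha\rangle=\cos\frac\alpha2|0\rangle+\sin\frac\alpha2|1\rangle$. For $s>2$, define $\varphi\in(0,\frac\pi2)$ and $\vartheta\in(\frac\pi2,\pi)$ by

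$$
\cos\varphi=\frac1{1+s},\qquad\cos\vartheta=\frac1{1-s}.
$$

Consider the five operators

$$
M_j(s)=\omega_j\,|\alpha_j\rangle\langle\alpha_j|\otimes|\beta_j\rangle\langle\beta_j|.\tag{5}
$$

One of them has $(\alpha_j,\beta_j)=(0,0)$ and $\omega_j=4/s^2$. The other four have $(\alpha_j,\beta_j)=\pm(\varphi,\vartheta),\ \pm(\vartheta,-\varphi)$ and $\omega_j=1-1/s^2$. They sum to the identity. For $s=\sqrt5$ this is, up to local unitaries, a measurement which Cohen showed to be impossible with finite-round LOCC [10].

**Theorem 3.** *If $s>2$ is transcendental, no finite PPT assisted LOCC protocol performs the separable measurement (5) exactly.*

The proof is given in Appendix E. Since one singlet suffices for any measurement on two qubits, this is a task where no finite PPT assisted protocol can replace a single singlet.

## VI. Conclusions

Finite PPT assisted LOCC protocols form a strict subclass of PPT operations, and they do not contain all separable operations. Exact merging distinguishes the two classes even on fully separable states.

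Our results concern exact implementation and the size of approximate protocols. The bound (4) tends to zero as $D$ or $r$ grows, and we do not claim an error which persists in that limit. The proofs do not cover algebraic parameters such as $s=1$, infinite-dimensional PPT states, or infinitely many rounds. We also do not know whether the dependence on $D$ and $r$ in Eq. (4) is optimal.

## Appendix A: Variations of a protocol

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Transposes and entrywise real parts refer to the computational basis.

Consider a $(D,r)$-protocol which performs a measurement $\{M_j\}$ on $\mathbb C^d\otimes\mathbb C^d$, with $d\le3$ and at most five outcomes. The following standard reductions [9] leave $D$, $r$ and the measurement unchanged.

First, the parties announce their Kraus indices, so that each local outcome has one Kraus operator $K$, and $j$ is a function of the transcript. Second, the isometry in the polar decomposition of $K$ is absorbed into the same party's next instrument. All Kraus operators then act on $\mathbb C^{dD}$.

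Third, we bound the number of outcomes of each instrument, starting from the first round. To each outcome associate the tuple formed by $K^\dagger K$ and the contributions of its continuations to the $M_j$. These tuples lie in a real space of dimension at most $m=(dD)^2+5d^4$. By Carathéodory's theorem, their sum is a nonnegative combination of at most $m$ of them. We rescale the corresponding Kraus operators, discard the others, and pad with zeros to obtain $m$ outcomes.

The *type* of a protocol specifies who starts and which outcome $j$ belongs to each of the $m^r$ transcripts $t$. Write $\mu=GG^\dagger$ with $\|G\|_2=1$. For a fixed type, a protocol is a point $p\in[-1,1]^N$ listing the real and imaginary parts of $G$ and of all Kraus operators. Here

$$
\max(m^r,D^4)\le N\le(3D)^{c_0r}\tag{A1}
$$

for an absolute constant $c_0$.

The normalization conditions define a compact manifold $\mathcal M$. It is the product of a sphere for $G$ and one manifold of isometries for each instrument. We do not include the PPT condition in the definition of $\mathcal M$. The measurement is

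$$
M_j(p)=\mathrm{Tr}_{\tilde B\tilde C}\!\left[Q_j(\mathbb 1\otimes\mu)\right],\qquad
Q_j=\sum_{t\to j}L_t^\dagger L_t\otimes F_t.\tag{A2}
$$

Here $L_t$ is the product of Bob's Kraus operators along $t$, and $0\le F_t\le\mathbb 1$ is Charlie's analogue of $L_t^\dagger L_t$. The real and imaginary parts of the entries of $M_j(p)$ are integer polynomials in $p$ of degree at most $2r+2$.

A tangent vector $\dot p$ of $\mathcal M$ splits into variations of $G$, of Bob's instruments, and of Charlie's instruments. Accordingly,

$$
\delta M_j=\delta_GM_j+\delta_BM_j+\delta_CM_j.
$$

Since $\sum_jQ_j=\mathbb 1$ on the whole product manifold, each of the three terms separately sums to zero over $j$. The first term is

$$
\delta_GM_j=Z_j+Z_j^\dagger,\qquad
Z_j=\mathrm{Tr}_{\tilde B\tilde C}\!\left[(\mathbb 1\otimes\dot G^\dagger)Q_j(\mathbb 1\otimes G)\right],\tag{A3}
$$

where $\mathrm{Re}\,\mathrm{Tr}\,\dot G^\dagger G=0$. The PPT condition constrains the other two terms.

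**Lemma 1.** *Let $\mu$ be PPT and $\|\dot p\|\le1$. Then $\delta_BM_j=Y_j+Y_j^\dagger$, where $\|Y_j\|\le N^2$ and*

$$
\max\left\{\|\langle\xi|Y_j\|,\ \|\langle\xi|Y_j^{T_C}\|\right\}\le N^2\sqrt{\langle\xi|M_j|\xi\rangle}\tag{A4}
$$

*for every real product vector $|\xi\rangle$. The same holds with $B$ and $C$ exchanged.*

*Proof.* Define $Y_j$ and $W_j$ by

$$
\begin{pmatrix}M_j&Y_j\\Y_j^\dagger&W_j\end{pmatrix}
=\sum_{t\to j}\mathrm{Tr}_{\tilde B\tilde C}\!\left[\left(\begin{pmatrix}L_t^\dagger L_t&L_t^\dagger\dot L_t\\ \dot L_t^\dagger L_t&\dot L_t^\dagger\dot L_t\end{pmatrix}\otimes F_t\right)(\mathbb 1\otimes\mu)\right].
$$

This block matrix is positive semidefinite, and $\delta_BM_j=Y_j+Y_j^\dagger$. Transposing $C$ replaces $F_t$ by $F_t^T$ and $\mu$ by the state $\mu^{T_{\tilde C}}$. The partially transposed block matrix is therefore also positive semidefinite.

Since $\|\dot L_t\|\le r$, both $W_j$ and $W_j^{T_C}$ have norm at most $m^rr^2\le N^4$. The claims follow from the Cauchy–Schwarz inequality for the two block matrices, using $M_j\le\mathbb 1$ and $\langle\xi|M_j^{T_C}|\xi\rangle=\langle\xi|M_j|\xi\rangle$. ∎

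## Appendix B: Differentiable families of protocols

We use effective quantifier elimination [14] in the following form. Consider a formula over the reals with two free variables, two quantifier blocks of at most $N$ variables each, and $a\ge2$ polynomials of degree at most $b\ge2$. It is equivalent to a quantifier-free formula whose polynomials have number and degree at most $(ab)^{O(N^2)}$.

**Lemma 2.** *Let $I$ be a compact interval. Let $\mathcal S\subset I\times[-1,1]^N$ be defined by $N^{O(1)}$ polynomial equations and weak inequalities of degree $N^{O(1)}$.*

*(a) The projection of $\mathcal S$ to $I$ is a union of at most $2^{N^{O(1)}}$ points and open intervals. Over each of these intervals there is a $C^1$ curve $p(s)$ of length at most $2N$ with $(s,p(s))\in\mathcal S$.*

*(b) If the projection contains no interval, and the coefficients and the endpoints of $I$ are rational, then the projection consists of algebraic numbers.*

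*Proof.* Let $p(s)$ be the lexicographically smallest point of the compact fibre over $s$, whenever this fibre is nonempty. The graph $y=p_i(s)$ of one coordinate is defined by

$$
\exists p\ \forall p':\quad(s,p)\in\mathcal S,\quad p_i=y,\quad\big[(s,p')\in\mathcal S\Rightarrow p\le_{\rm lex}p'\big].
$$

Eliminate the quantifiers, and let $f(s,y)$ be the product of the distinct irreducible factors of the resulting nonzero polynomials. Its degree is at most $2^{N^{O(1)}}$. The graph has empty interior, so it lies in $\{f=0\}$.

Cut $I$ at the roots of the leading coefficient and of the discriminant of $f$ with respect to $y$. For each irreducible factor $g$ depending on both variables, also cut at the roots of the resultant $\mathrm{Res}_y(g,\partial_sg)$. The number of cuts is polynomial in $\deg f$.

Over each remaining interval, $\{f=0\}$ consists of disjoint analytic monotone branches, and on each branch all polynomials of the formula have constant sign. The graph over this interval is thus either empty or one branch. Taking the cuts for all $N$ coordinates proves (a), because a curve in $[-1,1]^N$ with monotone coordinates has length at most $2N$.

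In case (b), the projection is a finite set. By the Tarski–Seidenberg theorem it is defined by polynomials with rational coefficients, so its elements are algebraic. ∎

The PPT condition on $\mu=GG^\dagger$ is allowed in Lemma 2. It says that the $D^2$ elementary symmetric functions of the eigenvalues of $\mu^{T_{\tilde C}}$ are nonnegative. These are integer polynomials in $p$ of degree at most $2D^2$.

## Appendix C: Rigidity and an invariant of the projectors

Write $|\psi_k\rangle=|v_k\rangle|w_k\rangle$. Up to normalization and order, the five vectors of either party are

$$
(1,0,0),\quad(0,0,1),\quad(s,-1,0),\quad(1,s,1),\quad(0,1,-s).
$$

Any three of them are linearly independent, as their determinant has absolute value $1$, $s$, $1+s^2$ or $s(2+s^2)$. Cyclically adjacent vectors in this list are orthogonal. Hence $\sum_k|v_k\rangle\langle v_k|\le\frac52\mathbb 1$, and

$$
\mathrm{Tr}_CP_s\ge\tfrac12\mathbb 1.\tag{C1}
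$$

**Lemma 3.** *Let $\mathcal Y$ be the space of real $9\times9$ matrices with $Y^{T_C}=Y$. The map*

$$
\mathcal Y\to\mathbb R^{45},\qquad Y\mapsto(\langle\psi_k|Y)_{k=1}^5
$$

*is onto. Its kernel consists of the matrices $P_s(X\otimes\mathbb 1)$ with $X$ real. The same holds with $B$ and $C$ exchanged.*

*Proof.* Suppose that vectors $u_{k,i}\in\mathbb R^3$ satisfy

$$
\sum_{k,i}\langle v_k,w_k|Y|i,u_{k,i}\rangle=0\quad\text{for all }Y\in\mathcal Y.
$$

Fix $k$ and $i$, and split the four indices $l\ne k$ into two pairs. Choose a real $x\neq0$ orthogonal to the $v_l$ of the first pair, and a real $y\neq0$ orthogonal to the $w_l$ of the second pair. For $Y=|x\rangle\langle i|\otimes|y\rangle\langle y|$, the sum reduces to

$$
\langle v_k|x\rangle\langle w_k|y\rangle\langle y|u_{k,i}\rangle=0.
$$

The first two factors are nonzero. As the splitting varies, the vectors $y$ span $\mathbb R^3$, so $u_{k,i}=0$. The map is therefore onto.

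Since $\dim\mathcal Y=54$, the kernel has dimension $9$. It contains all $P_s(X\otimes\mathbb 1)$, and these form a space of dimension $9$ by Eq. (C1). ∎

Projectors such as $P_s$ are known to have continuous invariants under local filters [15]. We need an invariant which is defined on a full neighborhood of $P_s$.

For a Hermitian matrix $M$ and real vectors $x,y$, write

$$
q_M(x,y)=\langle x,y|M|x,y\rangle=\sum_{ijkl}q_{ij,kl}\,x_ix_jy_ky_l,
$$

with coefficients symmetric in $i,j$ and in $k,l$. Let $\Delta$ be the determinant of the $6\times6$ matrix $(q_{ij,kl})_{i\le j,\,k\le l}$. With $\epsilon$ the Levi-Civita symbol, let

$$
h=\frac16\sum\epsilon_{i_1i_2i_3}\epsilon_{j_1j_2j_3}\epsilon_{k_1k_2k_3}\epsilon_{l_1l_2l_3}\prod_{a=1}^3q_{i_aj_a,k_al_a}.
$$

A real invertible substitution $x\mapsto gx$ or $y\mapsto gy$ multiplies $h$ by $(\det g)^2$ and $\Delta$ by $(\det g)^4$. It thus leaves the rational function

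$$
\Theta(M)=h^2/\Delta
$$

unchanged.

**Lemma 4.** *For every $s>0$ we have $\Delta(P_s)\ne0$ and*

$$
|\Theta(P_s)|=16\left(\lambda+\frac1\lambda\right)^2,\qquad\lambda=\frac{s^2(2+s^2)}{1+s^2}.\tag{C2}
$$

*In particular, $\frac{d}{ds}\Theta(P_s)\neq0$ except at the positive root $s_*$ of $s^4+s^2=1$.*

*Proof.* Let $a=(1,s,1)/\sqrt{2+s^2}$. Each of $|\psi_1\rangle,\dots,|\psi_4\rangle$ is supported on two basis states. These four pairs and the state $|11\rangle$ partition the computational basis into five tiles. Let $|\phi_j\rangle$ be the normalized restriction of $|\psi_5\rangle=|a,a\rangle$ to tile $j$. Then

$$
P_s=\sum_{j=1}^5|\phi_j\rangle\langle\phi_j|-|\psi_5\rangle\langle\psi_5|.
$$

The substitution $x_i\mapsto x_i/a_i$, $y_i\mapsto y_i/a_i$ turns $q_{P_s}$ into $\sum_{j=1}^6\kappa_j(f_j\cdot x)^2(g_j\cdot y)^2$, with the following data:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
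| $f_j$ | $(1,0,0)$ | $(1,1,0)$ | $(0,0,1)$ | $(0,1,1)$ | $(0,1,0)$ | $(1,1,1)$ |
| $g_j$ | $(1,1,0)$ | $(0,0,1)$ | $(0,1,1)$ | $(1,0,0)$ | $(0,1,0)$ | $(1,1,1)$ |
| $\kappa_j$ | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa'$ | $-1$ |

Here $\kappa=(2+s^2)^2/(1+s^2)$ and $\kappa'=(2+s^2)^2/s^4$, so that $4/\kappa+1/\kappa'=1$.

For a form of this kind,

$$
h=\sum_{j<k<l}\kappa_j\kappa_k\kappa_l\det(f_j,f_k,f_l)^2\det(g_j,g_k,g_l)^2.
$$

The first determinant vanishes for the triples $125,345,146,236$, and the second for $145,235,126,346$. All other determinants are $\pm1$. The remaining twelve triples give

$$
h=4\kappa^3+2\kappa^2(\kappa'-1)-4\kappa\kappa'=4\kappa(\kappa^2+\kappa').
$$

The $f_j$, and likewise the $g_j$, are the indicator vectors of the six intervals in $\{0,1,2\}$. Up to ordering, the matrix with entries $(f_j)_i(f_j)_{i'}$, $i\le i'$, is the inclusion matrix of these intervals. It is triangular with unit diagonal when the intervals are ordered by length. Hence $|\Delta|=\prod_j|\kappa_j|=\kappa^4\kappa'$.

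This proves Eq. (C2), with $\lambda=\kappa/\sqrt{\kappa'}$. Finally, $\lambda=1+s^2-(1+s^2)^{-1}$ has positive derivative, and equals one only at $s_*$. ∎

## Appendix D: Proof of Theorems 1 and 2

For a binary measurement $\{M,\mathbb 1-M\}$, define the error

$$
\eta_s(M)=\mathrm{Tr}[M\Pi_s]+\mathrm{Tr}[(\mathbb 1-M)P_s].
$$

Let $e_{D,r}(s)$ be its minimum over $(D,r)$-protocols. The minimum exists and is continuous in $s$, by the compact parametrization of Appendix A.

### 1. From merging to measurement

Suppose a $(D,r)$-protocol merges $\rho_s^{\otimes n}$ with fidelity $F$. We first reduce to one copy, as in Theorem 1 of [2]. Since $\rho_s^{BC}$ is separable, the first speaker can sample product states for $n-1$ further copies and include their labels in the first message. Running the protocol and discarding these copies gives a $(D,r)$-protocol $\Lambda$ which merges one copy with fidelity at least $F$.

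Let $T_0$ and $T_1$ be the trace distances of $\Lambda(\mathbb 1/9)$ and $\Lambda(\Pi_s/5)$ from their targets. The usual relation between trace distance and fidelity gives $(T_0+T_1)/2\le\sqrt{2(1-F)}$.

If Charlie measures $\{P_s,\Pi_s\}$ on the output, we obtain a $(D,r+1)$-protocol with $M=\Lambda^\dagger(P_s)$. Its error is

$$
\eta_s(M)=2\,\mathrm{Tr}[M\Pi_s]+4-\mathrm{Tr}M\le10T_1+9T_0\le20\sqrt{2(1-F)}.
$$

Thus, for every $n$,

$$
1-\mathcal F_{D,r}(\rho_s^{\otimes n})\ge\frac{e_{D,r+1}(s)^2}{800}.\tag{D1}
$$

### 2. Accurate protocols are almost critical points

Fix a compact interval $I\subset(0,\infty)\setminus\{s_*\}$ with rational endpoints. The notation $O_I(\cdot)$ hides constants which depend only on $I$.

Let $s\in I$, and let $p\in\mathcal M$ be a protocol with a PPT state and with $\eta_s(M(p))\le\eta$. We claim that, for $\eta$ below a positive threshold depending only on $I$,

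$$
|\Theta(M(p))-\Theta(P_s)|=O_I(\sqrt\eta),\qquad
|\delta\,\Theta(M(p))|=O_I(N^2\sqrt\eta)\tag{D2}
$$

for every tangent vector with $\|\dot p\|\le1$.

Write $M=M(p)$ and $P=P_s$, and let $Q$ be the corresponding operator in Eq. (A2). From $M^2\le M$ and $Q^2\le Q$ we obtain

$$
\max\left\{\|M-P\|_2^2,\ \|(Q-P\otimes\mathbb 1)(\mathbb 1\otimes G)\|_2^2\right\}
\le\mathrm{Tr}M-2\,\mathrm{Tr}[MP]+\mathrm{Tr}P\le\eta.\tag{D3}
$$

By Lemma 4, $\Theta$ has bounded first and second derivatives in a fixed neighborhood of $\{P_s:s\in I\}$. This proves the first estimate in Eq. (D2). For the second, we treat the three variations separately.

*The shared state.* Insert $Q=P\otimes\mathbb 1+(Q-P\otimes\mathbb 1)$ in Eq. (A3). The first term contributes $\mathrm{Tr}[\dot G^\dagger G]P$ to $Z$, which cancels in $Z+Z^\dagger$. The second contributes a matrix of Hilbert–Schmidt norm at most $\sqrt\eta$, by Eq. (D3) and the Cauchy–Schwarz inequality for each entry. Hence $\|\delta_GM\|_2\le2\sqrt\eta$.

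*Bob's instruments.* Take $Y$ from Lemma 1 and put $Y_0=\frac12\mathrm{Re}(Y+Y^{T_C})\in\mathcal Y$. Since $\langle\psi_k|M|\psi_k\rangle\le\eta$, we have $\|\langle\psi_k|Y_0\|\le N^2\sqrt\eta$ for all $k$.

The map in Lemma 3 is onto and depends continuously on $s$. Its smallest nonzero singular value is therefore bounded below on $I$, and there is a real matrix $X$ with

$$
Y_0=P(X\otimes\mathbb 1)+O_I(N^2\sqrt\eta).
$$

For real $x,y$ we have $q_{\delta_BM}(x,y)=2\langle x,y|Y_0|x,y\rangle$. Thus, coefficient by coefficient,

$$
q_{\delta_BM}(x,y)=\frac{d}{du}\Big|_{u=0}q_P(e^{uX}x,y)+O_I(N^2\sqrt\eta).
$$

The differential of $\Theta$ at $P$ annihilates the first term, by invariance. Evaluating the differential at $M$ instead of $P$ adds a further $O_I(N^2\sqrt\eta)$, because $\|\delta_BM\|\le2N^2$ and $\|M-P\|_2\le\sqrt\eta$.

*Charlie's instruments.* The same argument applies with the parties exchanged. This completes the proof of Eq. (D2).

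### 3. The set of parameters with small error

We now bound the measure of a set of almost critical values, in the manner of Yomdin's quantitative Sard theorem [16]. Fix $D$, $r$ and a type. Let $\mathcal S$ consist of all $(s,p)\in I\times\mathcal M$ for which $\mu$ is PPT and $\eta_s(M(p))\le\eta$. The entries of $P_s$ are rational functions of $s$ with positive denominators, so Lemma 2 applies after clearing these denominators.

Let $J$ be one of the intervals of Lemma 2(a). Integrating Eq. (D2) along its curve, which has length at most $2N$, gives

$$
|\Theta(P_{s_2})-\Theta(P_{s_1})|=O_I(N^3\sqrt\eta)\quad\text{for all }s_1,s_2\in J.
$$

By Lemma 4, the derivative of $\Theta(P_s)$ is bounded away from zero on $I$. Hence

$$
|J|=O_I(N^3\sqrt\eta).\tag{D4}
$$

For $\eta=0$ there are thus no intervals. By Lemma 2(b), every $s\in I$ with $e_{D,r}(s)=0$ is algebraic. Since $s_*$ is algebraic, every transcendental $s>0$ lies in some admissible $I$. So $e_{D,r}(s)>0$ for all $D$ and $r$, and Eq. (D1) proves Theorem 1. ∎

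For Theorem 2, sum Eq. (D4) over the intervals and over the at most $2^{N+1}$ types. This gives an absolute constant $c_1$ and a constant $C_I$ such that

$$
\big|\{s\in I:e_{D,r}(s)\le\eta\}\big|\le C_I\,2^{N^{c_1}}\sqrt\eta.
$$

After enlarging $C_I$, this holds for all $\eta\ge0$. Choose $\eta_{D,r}=4^{-N^{c_1}-D-r}$. The measures are then at most $C_I2^{-D-r}$, which is summable over $D$ and $r$.

By the Borel–Cantelli lemma, almost every $s\in I$ satisfies $e_{D,r}(s)>\eta_{D,r}$ for all but finitely many pairs $(D,r)$. Almost every $s$ is also transcendental, and then $e_{D,r}(s)>0$ for the remaining pairs. Hence

$$
\inf_{D,r}\frac{e_{D,r}(s)}{\eta_{D,r}}>0
$$

for almost every $s\in I$. Countably many intervals $I$ cover $(0,\infty)\setminus\{s_*\}$, so Eq. (4) follows from Eqs. (A1) and (D1). ∎

## Appendix E: Proof of Theorem 3

We have $|\alpha\rangle\langle\alpha|=\frac12(\mathbb 1+\cos\alpha\,\sigma_z+\sin\alpha\,\sigma_x)$ and

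$$
\cos\varphi+\cos\vartheta=2\cos\varphi\cos\vartheta=\frac2{1-s^2}.
$$

It follows that the three spaces

$$
\mathrm{span}\{1\},\qquad\mathrm{span}\{\cos\alpha,\sin\alpha\},\qquad\mathrm{span}\{\cos\beta,\sin\beta\}\tag{E1}
$$

of functions of $j$ are mutually orthogonal with respect to the weights $\omega_j$. Together with $\sum_j\omega_j=4$, this shows $\sum_jM_j(s)=\mathbb 1$. The five angles $\alpha_j$ are distinct, as are the five angles $\beta_j$. The spaces (E1) thus have dimensions $1,2,2$ and span $\mathbb R^5$.

Suppose a finite protocol performs the measurement for a transcendental $s$. Fix its $D$, $r$ and type, and choose an interval $I\subset(2,\infty)$ around $s$ with rational endpoints. Apply Lemma 2 to the conditions that $p\in\mathcal M$, that $\mu$ is PPT, and that $M_j(p)=M_j(s)$ for all $j$. These are polynomial conditions with rational coefficients if $\sin\varphi$ and $\sin\vartheta$ are included as two further variables. We obtain a $C^1$ family of exact protocols over some open interval.

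Fix a point of this interval. Let $\Omega=|1\rangle\langle0|-|0\rangle\langle1|$, so that $\frac{d}{d\alpha}|\alpha\rangle=\frac12\Omega|\alpha\rangle$. Put $|\chi_j\rangle=|\alpha_j\rangle|\beta_j\rangle$ and $|\chi_j'\rangle=(\Omega\otimes\sigma_x)|\chi_j\rangle$, and note that these two vectors are orthogonal. Define the linear functional

$$
\ell(\delta M)=\sum_j\mathrm{Re}\,\langle\chi_j'|\delta M_j|\chi_j\rangle.
$$

For a first-order change of the weights and angles in Eq. (5), it equals

$$
\ell(\delta M)=\frac12\sum_j\omega_j\,\delta\alpha_j\sin\beta_j.\tag{E2}
$$

Along our family $d\varphi/ds>0$ and $d\vartheta/ds<0$. Therefore

$$
\ell\!\left(\frac{dM}{ds}\right)=\left(1-\frac1{s^2}\right)\left(\frac{d\varphi}{ds}\sin\vartheta-\frac{d\vartheta}{ds}\sin\varphi\right)>0.\tag{E3}
$$

We now show that $\ell$ vanishes on each of the three variations of Appendix A.

*The shared state.* If $|\xi\rangle$ is orthogonal to $|\chi_j\rangle$, then $\langle\xi|M_j|\xi\rangle=0$, and hence $Q_j(|\xi\rangle\otimes G)=0$. The operator $Z_j$ in Eq. (A3) thus satisfies $Z_j=Z_j|\chi_j\rangle\langle\chi_j|$. Consequently $\langle\chi_j'|Z_j^\dagger=0$, and

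$$
\ell(\delta_GM)=\mathrm{Re}\,\mathrm{Tr}\Big[(\Omega\otimes\sigma_x)^T\sum_jZ_j\Big]=0,
$$

since $\sum_jZ_j$ is a multiple of the identity.

*Bob's instruments.* The orthogonal complement of $|\chi_j\rangle$ is spanned by real product vectors. By Lemma 1, the ranges of both $Y_j$ and $Y_j^{T_C}$ lie in the span of $|\chi_j\rangle$. Hence

$$
Y_j=|\alpha_j\rangle\langle x_j|\otimes|\beta_j\rangle\langle\beta_j|
$$

for some vector $x_j$. It follows that $\mathrm{Re}\,\delta_BM_j$ is the first-order change of Eq. (5) under real variations $\delta\omega_j=g_j\omega_j$ and $\delta\alpha_j$, with $\beta_j$ fixed.

The identity $\sum_j\delta_BM_j=0$ says that the functions $g$ and $(g+\mathrm i\,\delta\alpha)e^{\mathrm i\alpha}$ are orthogonal to $1$, $\cos\beta$ and $\sin\beta$. By (E1), both are linear combinations of $e^{\pm\mathrm i\alpha}$. Thus there are complex numbers $z_0,z_1,z_2$ with

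$$
g_j=\mathrm{Re}(z_1e^{\mathrm i\alpha_j}),\qquad g_j+\mathrm i\,\delta\alpha_j=z_0+z_2e^{-2\mathrm i\alpha_j}.
$$

The trigonometric polynomial $\mathrm{Re}(z_0-z_1e^{\mathrm i\alpha}+z_2e^{-2\mathrm i\alpha})$ has degree at most two and five distinct zeros, so it vanishes identically. Hence $z_2=0$, and $\delta\alpha_j$ does not depend on $j$. Since $\sum_j\omega_j\sin\beta_j=0$, Eq. (E2) gives $\ell(\delta_BM)=0$.

*Charlie's instruments.* By Lemma 1 with the parties exchanged, $\delta_CM_j$ has the tensor factor $|\alpha_j\rangle\langle\alpha_j|$ on Bob's side. Since $\langle\alpha_j|\Omega|\alpha_j\rangle=0$, we get $\ell(\delta_CM)=0$.

The three variations add up to $dM/ds$, which contradicts Eq. (E3). ∎
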